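# On the Communication Exponent of Globally Optimal Ensemble Training in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parfenov et al. [2026] train a federated ensemble of $M$ models by exchanging the $n$ logits of a shared dataset, and reach a stationary point with polynomially many bits. We study the worst-case cost of approaching the global minimum of the same objective. We assume a convex smooth ensemble loss, logits bounded in mean square, unlimited local computation, and $2\le M\le n$ with $n$ large. The members may be non-convex.

Convex relaxation is known to reach an error $\varepsilon_*$ of order $1/M$. We prove that error $\theta\varepsilon_*$ with $\theta\le 1/2$ costs between $(1/\theta)^{\Omega(n)}$ and $(\ln(2M)/\theta)^{O(n)}$ bits. The exponents match up to absolute constants once $\theta\le1/\ln(2M)$. For error $(1-\delta)\varepsilon_*$, the logarithm of the cost is $\Omega(\delta^2n)$ uniformly in $M$, and $O(\delta^2n\ln(1/\delta))$ for fixed $M$, up to additive terms $O(\ln(n/\delta))$. The lower bounds cover all randomized interactive protocols. The upper bounds come from one deterministic protocol.

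## 1 Introduction

When the members of an ensemble are trained together, each can compensate for the errors of the others. In federated learning the members live on different clients, so this coordination is paid for in bits. Parfenov et al. [2026] study that cost for the objective

$$F(x)=\frac{\lambda}{N}\sum_{i=1}^N\mathcal L_i\Big(\frac1M\sum_{m=1}^M\hat f_i(x_m)\Big)+\sum_{m=1}^M F^m_{local}(x_m).\tag{1}$$

Client $m$ owns the weights $x_m\in\mathbb R^d$ and the private loss $F^m_{local}$. Its logit vector on the $i$-th shared observation is $\hat f_i(x_m)\in\mathbb R^a$, so it has $n=Na$ logits in total. Their methods reach $\mathbb E\|\nabla F\|^2\le\varepsilon$ with an uplink proportional to $1/\varepsilon$ and, in the best variant, to $\sqrt N$.

A small gradient does not certify a small loss. We ask how far such guarantees can be improved toward $\mathbb EF(\hat x)-F^*\le\varepsilon$.

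**Convex loss assumption.** The squared loss and cross-entropy are convex in the logits. Suppose that the $\mathcal L_i$ are convex and $L_{\mathcal L}$-smooth, and that the logits have root mean square norm at most $R$. Each client can then optimize over distributions on its models and sample from the result. This approaches the error

$$\varepsilon_*=\frac{\lambda L_{\mathcal L}R^2}{2M}$$

[Bonnans et al., 2023], which is the price of sampling the members independently. A smaller error requires choosing members whose fluctuations cancel.

**Results.** Let $\mathcal E(\theta)$ be the logarithm of the worst-case number of bits needed for error $\theta\varepsilon_*$ under these assumptions, with computation free (Definition 3.1). For $n\ge4$, $2\le M\le n$ and $\theta,\delta\in(0,1/2]$, we prove

$$c\,n\ln\frac1\theta-C\ln n\ \le\ \mathcal E(\theta)\ \le\ C\,n\ln\frac{\ln 2M}{\theta},$$

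$$c\,\delta^2n-C\ln\frac n\delta\ \le\ \mathcal E(1-\delta)\ \le\ CM^3\delta^2n\ln\frac1\delta+C\ln\frac n\delta .$$

Throughout, $c,C>0$ denote absolute constants. The main difficulty in the first line is the dependence on $M$. Counting suggests that generic hard instances give only an exponent of order $n/M$, while exchanging discretized model classes costs an exponent of order $n\ln M$. For constant $\theta$, we narrow this range to between $n$ and $n\ln\ln M$.

## 2 Brief Related Work

**Logit exchange.** Parfenov et al. [2026] combine error feedback, variance reduction and local steps for (1). Valdeira et al. [2024] analyze error feedback for the related problem of vertical federated learning. For general non-convex objectives, both give upper bounds for stationarity.

**Aggregative optimization.** Problem (1) is a convex function of an aggregate plus separable non-convex terms. Wang [2017], Bonnans et al. [2023] and Dubois-Taine and d'Aspremont [2024] bound relaxation gaps for such problems and give algorithms that attain those bounds. Our results concern smaller errors.

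**Communication lower bounds.** We use the reduction from multiparty disjointness employed for set packing and auctions by Nisan [2002]; see also Nisan and Segal [2006]. In Nisan's construction, the exponent is the number of items divided by a power of the number of players. Korhonen and Alistarh [2021] use disjointness for global minimization over a common parameter vector. In (1), the clients have separate parameters and interact only through an average. Our contribution on this side is a hard family whose exponent does not deteriorate with $M$.

**Combinatorial tools.** Our protocol adapts the container method [Kleitman and Winston, 1982, Balogh et al., 2015, Saxton and Thomason, 2015]. Its probabilistic potential was suggested by Campos and Samotij [2024]. Braverman et al. [2021] used containers in communication protocols for convex set disjointness. The merging of lists in Section 4.3 is related to the tree algorithm of Wagner [2002]. Lemma A.4 is an elementary form of classical spherical code bounds [Welch, 1974, Kabatiansky and Levenshtein, 1978].

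## 3 Lower Bounds in the Ensembling Setup

### 3.1 Communication preliminaries

**Assumption 3.1.** *The losses $\mathcal L_i$ are public, convex and $L_{\mathcal L}$-smooth.*

**Assumption 3.2.** *Every model satisfies $\frac1N\sum_i\|\hat f_i(x_m)\|^2\le R^2$, and $F^*=\inf F$ is finite.*

**Definition 3.1.** In a protocol, clients send arbitrary messages to a server, which has no private input and broadcasts for free. Rounds, local computation and shared randomness are unlimited. At the end, client $m$ outputs $\hat x_m$. The cost is the worst-case total number of bits sent by the clients.

Let $\mathsf B(\theta)$ be the least cost that suffices, for every choice of public losses, to guarantee $\mathbb EF(\hat x)-F^*\le\theta\varepsilon_*$ on all instances satisfying Assumptions 3.1 and 3.2. Set $\mathcal E(\theta)=\ln(1+\mathsf B(\theta))$.

We use normalized units from now on. Stack the logits into

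$$v(x_m)=\frac{(\hat f_i(x_m))_{i\le N}}{R\sqrt N}\in\mathbb R^n,$$

and divide $F$ by $\lambda L_{\mathcal L}R^2/M^2$. The objective becomes

$$\Phi\Big(\sum_m v(x_m)\Big)+\sum_m g_m(x_m),\qquad\|v(x_m)\|\le1,\tag{2}$$

where $\Phi$ is convex and $1$-smooth. The error $\theta\varepsilon_*$ becomes $\theta M/2$. The squared loss gives $\Phi(z)=\frac12\|z\|^2$.

### 3.2 Construction

**Definition 3.2.** An *$(s,J,\Gamma)$-family* consists of vectors $v_{m,j}$ in the unit ball of $\mathbb R^n$, for $m\in[s]$ and $j\in[J]$, with two properties:

1. $\sum_m v_{m,j}=0$ for every $j$.
2. $\frac12\|\sum_m v_{m,j_m}\|^2\ge\Gamma$ whenever $j_1,\dots,j_s$ are pairwise distinct.

If each client can use only some of the indices, a loss below $\Gamma$ reveals an index that two clients share. We therefore want $J$ large. The obstacle is that all $J^s$ or so mixed sums must avoid a ball in dimension $n$. Generic vectors cannot be expected to do this once $\ln J\gg n/s$.

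Split the coordinates into $s$ blocks, and let $P_m$ be the projection onto block $m$. For a word $w$ with entries of modulus one, give client $m$ a multiple of

$$P_mw-\frac ws .\tag{3}$$

Each client makes a large error on its own block and supplies a $1/s$ share of the correction on every block. If all clients use the same word, the sum is zero. If they use words $w^1,\dots,w^s$, the sum is

$$\sum_mP_mw^m-\frac1s\sum_m w^m .\tag{4}$$

The first term of (4) always has full norm. The second is an average of distinct codewords, so it is shorter. This gap survives for codes of size $e^{\Omega(n)}$, even when $s$ is of order $n$.

### 3.3 Theoretical analysis

Lemma A.1 turns a family into a communication bound. Lemma A.2 applies (3) to random sign vectors, and Lemma A.3 applies it to codes over roots of unity. Together they give the following theorem.

**Theorem 3.1.** *Let $n\ge4$, $2\le M\le n$ and $\theta,\delta\in(0,1/2]$. Then*

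$$\mathcal E(\theta)\ge c\,n\ln\frac1\theta-C\ln n,\qquad \mathcal E(1-\delta)\ge c\,\delta^2n-C\ln\frac n\delta .$$

*The hard instances exist for every $d\ge1$. They use the squared loss and one public architecture, and satisfy all smoothness and Lipschitz assumptions of Parfenov et al. [2026]. For $\theta\le2^{-27}$, they also satisfy $\|\hat f_i(x_m)\|\le R$ for every observation.*

**Discussion.** The hard instances are constant on a public open set, so a stationary point costs no communication. The whole cost comes from asking for a small loss. The theorem applies to every compression scheme, including subsampling of the shared observations.

The squared loss is not essential for small $\theta$. Suppose that $\mathcal L_i(z)-\mathcal L_i(0)-\langle\nabla\mathcal L_i(0),z\rangle\ge\frac\mu2\|z\|^2$ for $\|z\|\le R$, as holds for the binary logistic loss with some $\mu=\mu(R)>0$. Then the first bound holds for this fixed loss with $\ln(1/\theta)$ replaced by $\ln(\mu/(L_{\mathcal L}\theta))$, provided that $\theta\le2^{-27}\mu/L_{\mathcal L}$.

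## 4 A Protocol Based on Decoupling

### 4.1 Motivation

The hard instances hide many good ensembles whose members work badly when mixed. We show that a protocol exists whenever such mixing can be repaired.

Move the linear part of $\Phi$ into the local losses and subtract constants. We may then assume $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\inf g_m=0$. On the ball of radius $M$, the function $\Phi$ is $M$-Lipschitz and takes values in $[0,M^2/2]$.

Replacing one model changes $\Phi$ by at most $2M$, so models with $g_m>3M$ can be discarded without changing the infimum. An *option* is a pair $(v,g)$ with $\|v\|\le1$ and $0\le g\le3M$. A *selection* $X=((v_m,g_m))_{m\le M}$ has one option per client. Its value is

$$G(X)=\Phi\Big(\sum_m v_m\Big)+\sum_m g_m\in[0,4M^2].$$

**Definition 4.1.** Given a finitely supported distribution $\pi$ on selections, draw a list of $J$ options for each client from its marginal of $\pi$, with all $MJ$ draws independent. The *decoupling number* $J(\beta)$ is the least $J$ such that, for every $\pi$,

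$$\mathbb E\min_{X\text{ formed from the lists}}G(X)\le\max_{X\in\operatorname{supp}\pi}G(X)+\beta .$$

This definition involves no private inputs. In bounding it, we may use full knowledge of $\pi$.

### 4.2 JPRUNE: from decoupling to communication

Fix $\beta\in(0,M/2]$ and $\eta\in(0,1]$. Round logit vectors to an $\eta/M^2$-net of the unit ball, and round local losses down to multiples of $\eta/M$. Let $\Omega_1,\dots,\Omega_M$ be disjoint copies of the resulting public set of options. Client $m$ *owns* the options in $\Omega_m$ obtained by rounding its models.

Joint Pruning, `JPRUNE` (Algorithm 1), tries increasing levels $t$. At level $t$, a selection is *good* if $G\le t+\beta+\eta$. Given a distribution $\nu$ on options and a set $T$ of options, let $\tau(T)$ be the expected number of independent draws from $\nu$ that must be added to $T$ until it contains a good selection. An option $\omega$ is *useful* if

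$$\tau(T\cup\{\omega\})\le\tau(T)-\tfrac12 .$$

**Algorithm 1** `JPRUNE`

```
1: For t = 0, η, 2η, ... do:
2:    A = all selections in Ω_1 × ... × Ω_M with G ≤ t
3:    While A is nonempty do:
4:       ν = law of a uniform option of a uniform selection in A;  T = ∅
5:       While some client owns a useful option do:
6:          The first such client sends one, and it is added to T
7:          If T contains a good selection, output its models and stop
8:       Delete from A every selection that contains a useful option
```

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, Algorithm 1 is deterministic, has normalized error at most $\beta+6\eta$, and sends at most $J(\beta)^2(Mn/\eta)^C$ bits.*

**Discussion.** Both answers in Line 5 make progress. An owned useful option shortens the waiting time. If no client owns one, a noticeable fraction of the candidate ensembles is unavailable and can be deleted. The models need not be smooth, and their architectures may be private and different.

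### 4.3 Recombination: errors well below the threshold

To bound $J(\beta)$, split the clients by signs $\epsilon_m=\pm1$. Take two selections whose signed sums $\sum_m\epsilon_mv_m$ nearly agree, and use the first on the positive clients and the second on the negative clients. The resulting sum is close to the midpoint of the two original sums, so convexity controls its loss.

For random signs, the signed sum has norm of order $\sqrt M$. This is also the scale of the permitted error when $\theta$ is constant. After $O(\ln M)$ splits, all clients are separated.

**Theorem 4.2.** *Let $M\ge2$, $0<\beta\le M/2$ and $\Lambda=\lceil2\log_2M\rceil+1$. For convex $1$-smooth $\Phi$, normalized as in Section 4.1,*

$$J(\beta)\le\Big\lceil\frac{64M^6}{\beta^2}\Big(\frac{9M\Lambda}{\beta}\Big)^n\Big\rceil .$$

**Corollary 4.1.** *For $2\le M\le n$ and $0<\theta\le1/2$, we have $\mathcal E(\theta)\le C\,n\ln\frac{\ln2M}{\theta}$.*

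**Discussion.** Let $n$ exceed an absolute constant. With Theorem 3.1, the corollary gives $\mathcal E(\theta)=\Theta(n\ln(1/\theta))$ for $\theta\le\min\{1/2,1/\ln2M\}$, uniformly over $2\le M\le n$. In this range, the size of the ensemble affects the order of the exponent only through $\varepsilon_*$.

### 4.4 Weak correlation: errors just below the threshold

A small improvement over $\varepsilon_*$ needs only weakly correlated selections. In dimension $D$, correlation $\rho$ appears after about $\exp(O(\rho^2D\ln(1/\rho)))$ trials, whatever the distribution.

**Theorem 4.3.** *In the setting of Theorem 4.2, $J(M/2)=1$. For $0<\rho\le1/5$ and $k=\lceil8e\rho^2(nM+1)\rceil$,*

$$J\Big(\frac M2-\frac\rho4\Big)\le\big\lceil8\rho^{-(2k+2)}\big\rceil .$$

**Corollary 4.2.** *For $2\le M\le n$ and $0<\delta\le1/2$,*

$$\mathcal E(1+\delta)\le C\ln\frac n\delta,\qquad\mathcal E(1-\delta)\le CM^3\delta^2n\ln\frac1\delta+C\ln\frac n\delta .$$

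**Discussion.** Fix $M$ and let $n\to\infty$. The exponent per logit is zero above $\varepsilon_*$. Below $\varepsilon_*$ it grows quadratically in $\delta$, up to the factor $\ln(1/\delta)$.

## 5 Conclusion

For convex smooth losses, bounded logits and $2\le M\le n$, polynomial communication can upgrade stationarity to a global error arbitrarily close to $\varepsilon_*$. We determined the order of the communication exponent well below this level. For fixed $M$, we also determined, up to a logarithm, how the exponent vanishes near it.

## 6 Limitations and future work

**Remaining gaps.** For constant $\theta\le1/2$, the two exponents differ by a factor of order $\ln\ln M$. Near the threshold they differ by $M^3\ln(1/\delta)$, so there the quadratic law is established only for fixed $M$. The lower bound near the threshold uses the mean-square form of Assumption 3.2. We do not give lower bounds for $M>n$.

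**Computation.** `JPRUNE` enumerates exponentially large sets and requires global knowledge of each client's own models. It establishes a communication bound and is not a practical training method. The lower bounds are worst-case statements and do not describe typical neural networks.

## A Missing proofs

### A.1 General inequalities and cited results

**(Disj)** [Gronemeier, 2009, Jayram, 2009]. Suppose that $s\ge2$ players hold sets $A_1,\dots,A_s\subseteq[J]$. The sets are promised either to be pairwise disjoint, or to have one common element and be otherwise disjoint. Every randomized blackboard protocol that distinguishes these cases with error at most $1/3$ sends $\Omega(J/s)$ bits.

**(McD)** [McDiarmid, 1989]. If $Y$ is a function of $K$ independent variables, each of which can change it by at most $\gamma$, then $\Pr[Y\le\mathbb EY-u]\le\exp(-2u^2/(K\gamma^2))$.

**(Net)** A ball of radius $r$ in $\mathbb R^n$ contains a $\sigma$-net of size at most $(1+2r/\sigma)^n$.

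**(Sm)** For $1$-smooth $\Phi$, $\ \mathbb E\Phi(Z)\le\Phi(\mathbb EZ)+\frac12\mathbb E\|Z-\mathbb EZ\|^2$.

### A.2 Lower bounds

**Lemma A.1.** *Suppose that an $(s,J,\Gamma)$-family exists with $2\le s\le M$ and $\Gamma>0$, and let $0<p\le1$. For the squared loss, every protocol with cost $B$ and expected normalized error at most $(1-p)\Gamma$ satisfies $1+B\ge c\,p\sqrt J/s^2$.*

*Proof.* Choose points $y_0$ and $y_{m,j}$ in $\mathbb R^d$ at pairwise distance at least $4$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, with $\psi(x)=1$ for $\|x\|\le1$ and $\psi(x)=0$ for $\|x\|\ge2$. All clients use the architecture

$$v(x)=\sum_{m,j}\psi(x-y_{m,j})\,v_{m,j}.$$

At most one term is nonzero, so $\|v(x)\|\le1$. Given disjointness inputs $A_1,\dots,A_s$, set

$$g_m(x)=\Gamma\Big(1-\sum_{j\in A_m}\psi\big(2(x-y_{m,j})\big)\Big)^2\quad\text{for }m\le s,$$

and $g_m(x)=\Gamma(1-\psi(2(x-y_0)))^2$ for $m>s$. Each $g_m$ is a squared loss on one local observation.

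The functions $v$ and $g_m$ are smooth and constant outside a compact set. Hence the logits are Lipschitz, the objective and its per-observation terms have Lipschitz gradients, and the objective is bounded below. Together with smoothness of the loss, these are the assumptions of Parfenov et al. [2026].

Suppose that $g_m(x)<\Gamma$. If $m\le s$, then $\|x-y_{m,j}\|<1$ for a unique $j\in A_m$, and $v(x)=v_{m,j}$. If $m>s$, then $v(x)=0$.

Run the protocol. Each client $m\le s$ then announces the index determined by its output, or a blank if $g_m(\hat x_m)=\Gamma$.

- If the sets are pairwise disjoint, no index is announced twice.
- If they have a common element, the optimal value is $0$. By Markov's inequality, the output has value below $\Gamma$ with probability at least $p$. In that event there are no blanks, and Definition 3.2 forces two indices to coincide.

Thus $\lceil2/p\rceil$ independent repetitions solve disjointness. An announcement takes $\lceil\log_2(J+1)\rceil\le2\sqrt J$ bits. By (Disj),

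$$2s\sqrt J\,(1+B)\ge B+2s\sqrt J\ge c\,pJ/s.\qquad\square$$

**Lemma A.2.** *For $2\le M\le n$ and $0<\alpha<1$, there is an $\big(M,\lfloor e^{\alpha^2n/64}\rfloor,(1-\alpha)M/2\big)$-family.*

*Proof.* Let $k=\lfloor n/M\rfloor$. Use $n'=kM>n/2$ coordinates, split into $M$ blocks of size $k$. For $w\in\{\pm1\}^{n'}$, put

$$v_m(w)=\frac{P_mw-w/M}{\sqrt{k(1-1/M)}} .$$

These are unit vectors, and $\sum_mv_m(w)=0$.

Take independent uniform words $w^1,\dots,w^M$, and let $Y=\|\sum_mv_m(w^m)\|^2$. The summands are independent and centered, so $\mathbb EY=M$. Let $m(i)$ be the block containing coordinate $i$. The $n'(M-1)$ signs $\xi_{i,m}=w^m_iw_i^{m(i)}$, for $m\ne m(i)$, are independent, and

$$Y=\frac1{kM(M-1)}\sum_i\Big(\sum_{m\ne m(i)}(1-\xi_{i,m})\Big)^2 .$$

Each inner sum lies in $[0,2(M-1)]$ and changes by $2$ when one of its signs flips. One sign therefore changes $Y$ by at most $8/n'$. By (McD),

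$$\Pr[Y\le(1-\alpha)M]\le e^{-\alpha^2Mn'/32}<e^{-\alpha^2Mn/64}.$$

Draw $J=\lfloor e^{\alpha^2n/64}\rfloor$ independent words. There are at most $J^M$ tuples of distinct indices. By the union bound, with positive probability all of them have $Y>(1-\alpha)M$. $\square$

**Lemma A.3.** *Let $n\ge4$, $2\le M\le n$, and let $q\ge4$ be an integer. There is an $\big(s,J,M/(128q^4)\big)$-family with $2\le s\le M$ and $J\ge(q/4)^{n/8}$, all of whose coordinates are at most $1/\sqrt n$ in absolute value.*

*Proof.* Let $s$ be the largest power of two not exceeding $\min\{M,n/2\}$, so $s\ge\max\{2,M/4\}$. Let $k=\lfloor n/(2s)\rfloor$ and $h=ks\ge n/4$. We work in $\mathbb C^h\subseteq\mathbb R^n$, split into $s$ blocks of size $k$.

Greedily choose words of length $h$ over the $q$-th roots of unity, with pairwise Hamming distance at least $h/2$. Each choice excludes at most $2^hq^{h/2}$ words. We obtain at least $(q/4)^{h/2}$ codewords.

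Distinct roots are at distance at least $4/q$, so distinct codewords have squared distance at least $8h/q^2$. For distinct codewords $w^1,\dots,w^s$,

$$\Big\|\frac1s\sum_mw^m\Big\|^2=h-\frac1{2s^2}\sum_{m\ne m'}\|w^m-w^{m'}\|^2\le h\Big(1-\frac2{q^2}\Big)\le h\Big(1-\frac1{q^2}\Big)^2.$$

The first term of (4) has norm $\sqrt h$. Hence (4) has norm at least $\sqrt h/q^2$.

It remains to make the entries small. Arrange the coordinates into $k$ groups, each containing one coordinate from every block. Let $U$ apply the orthogonal Walsh–Hadamard matrix, with entries $\pm1/\sqrt s$, to each group. On a group, the vector (3) has $\ell_1$-norm at most $2$. Therefore every entry of

$$v_m(w)=\frac{\sqrt s}{2\sqrt n}\,U\Big(P_mw-\frac ws\Big)$$

has modulus at most $1/\sqrt n$. These vectors sum to zero for a common word. For distinct codewords,

$$\frac12\Big\|\sum_mv_m(w^m)\Big\|^2\ge\frac{sh}{8nq^4}\ge\frac M{128q^4}.\qquad\square$$

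**Proof of Theorem 3.1.** For the second bound, apply Lemmas A.1 and A.2 with $\alpha=p=\delta/2$. This is allowed because $1-\delta\le(1-\delta/2)^2$. Taking $\delta=1/2$ and using monotonicity of $\mathcal E$ also gives the first bound for $2^{-27}<\theta\le1/2$.

For $\theta\le2^{-27}$, apply Lemma A.3 with $q=\lfloor(128\theta)^{-1/4}\rfloor\ge32$. Then $\theta M/2\le\Gamma/2$ and $\ln(q/4)\ge c\ln(1/\theta)$. Lemma A.1 with $p=1/2$ gives the claim. In the original units, the coordinate bound gives $\|\hat f_i\|\le R\sqrt N\sqrt{a/n}=R$. $\square$

For the extension in Section 3.3, note that the averaged logits of this last family have norm at most $R$ on every observation. Hence, on all attainable sums,

$$\Phi(z)-\Phi(0)-\langle\nabla\Phi(0),z\rangle\ge\frac{\mu}{2L_{\mathcal L}}\|z\|^2 .$$

Replace $\Gamma$ by $\mu\Gamma/L_{\mathcal L}$ and add $-\langle\nabla\Phi(0),v(x)\rangle$ to each local loss. The linear terms cancel, and the proof of Lemma A.1 applies to the objective minus $\Phi(0)$.

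### A.3 Guarantees for JPRUNE

**Proof of Theorem 4.1.** By (Net), an option has a name of $b=O(n\ln(M/\eta))$ bits. Rounding changes the value of any selection by at most $2\eta$. Write $J=J(\beta)$, and consider a level $t\le4M^2$. Call one execution of Lines 4–8 a *phase*.

*Waiting time.* Apply Definition 4.1 to the uniform distribution on $A$. The best selection from the lists has nonnegative value with mean at most $t+\beta$. By Markov's inequality, it is good with probability at least

$$\frac{\eta}{t+\beta+\eta}\ge\frac{\eta}{5M^2}.$$

Draws from $\nu$ produce such lists if we wait for $J$ options of client $1$, then $J$ options of client $2$, and so on. One attempt takes $M^2J$ draws in expectation. Repeating independent attempts and using Wald's identity, we get, for every $T$,

$$\tau(T)\le\tau(\emptyset)\le\bar\tau:=5M^4J/\eta .$$

Each transmission lowers $\tau$ by at least $1/2$. A phase therefore has at most $2\bar\tau$ transmissions.

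*Progress.* At Line 8, the set $T$ contains no good selection. Conditioning on the first draw gives

$$1=\mathbb E_{\omega\sim\nu}\big[\tau(T)-\tau(T\cup\{\omega\})\big]\le\tfrac12+\bar\tau\,\nu(\text{useful options}).$$

By the definition of $\nu$, at least a $1/(2\bar\tau)$ fraction of the selections in $A$ contain a useful option. These are deleted. Initially $|A|\le2^{Mb}$, so a level has at most $2\bar\tau Mb+1$ phases.

*Correctness.* At Line 8 no useful option is owned, so a selection of owned options is never deleted. Let $G^*\le3.5M^2$ be the least value of such a selection. At the first level $t\ge G^*$, the set $A$ cannot become empty. The protocol must therefore stop at that level or earlier, with $t\le G^*+\eta\le4M^2$.

The output consists of owned options and has value at most $G^*+\beta+2\eta$. Undoing the rounding, for both the output and the optimum, adds at most $4\eta$.

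*Cost.* Each test in Line 5, with its transmission, takes at most $M+b$ bits. There are $O(M^2/\eta)$ levels. The total is

$$O\Big(\frac{M^2}{\eta}\cdot\bar\tau Mb\cdot\bar\tau(M+b)\Big)\le J^2(Mn/\eta)^C.\qquad\square$$

### A.4 Analysis of recombination

**Proof of Theorem 4.2.** Set $\sigma^2=\beta/(2\Lambda)$ and $r=\sqrt3M/\sigma$. Define the *label* $Y(u)$ of $u\in\mathbb R^n$ as follows. If $\|u\|\le r$, it is a nearest point of a fixed $\sigma$-net of that ball. Otherwise it is $0$. By (Net), the number of labels is at most

$$1+\big(1+4\sqrt3M\Lambda/\beta\big)^n\le Q:=(9M\Lambda/\beta)^n .$$

*Step 1: a sequence of distributions.* Let $\pi_0=\pi$, and let $\epsilon^1,\dots,\epsilon^\Lambda\in\{\pm1\}^M$. For a selection $X$, write

$$z(X)=\sum_mv_m,\qquad u_l(X)=\sum_m\epsilon^l_mv_m .$$

Given $\pi_{l-1}$, draw $X\sim\pi_{l-1}$. Draw $X'$ from $\pi_{l-1}$ conditioned on having the same label $Y(u_l)$, independently of $X$ given that label. Define $\pi_l$ as the law of the selection that uses $X_m$ when $\epsilon^l_m=1$ and $X'_m$ otherwise.

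The sum of this selection is

$$\frac{z(X)+z(X')}2+\frac{u_l(X)-u_l(X')}2 .$$

Swapping $X$ and $X'$ preserves their joint law and flips the sign of the second term. Averaged over the swap, the local losses equal the mean of those of $X$ and $X'$. By (Sm) and convexity,

$$\mathbb E_{\pi_l}G\le\mathbb E_{\pi_{l-1}}G+e_l,\qquad e_l:=\tfrac18\mathbb E\|u_l(X)-u_l(X')\|^2 .\tag{5}$$

Given their label, $u_l(X)$ and $u_l(X')$ are independent and identically distributed. Their mean squared distance is twice the conditional variance, so

$$e_l\le\tfrac14\,\mathbb E\|u_l(X)-Y(u_l(X))\|^2 .$$

*Step 2: choosing the signs.* Draw all signs independently and uniformly. Then $\epsilon^l$ is independent of $\pi_{l-1}$. For a fixed selection, $\mathbb E\|u_l\|^4\le3M^2$, and hence

$$\mathbb E\|u_l-Y(u_l)\|^2\le\sigma^2+3M^2/r^2=2\sigma^2 .$$

Thus $\sum_le_l$ has mean at most $\Lambda\sigma^2/2=\beta/4$. It is at most $\beta/2$ with probability at least $1/2$. The probability that some two clients receive the same sign at every level is at most $\binom M22^{-\Lambda}\le1/4$.

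Fix signs that separate all pairs and satisfy $\sum_le_l\le\beta/2$. By (5),

$$\mathbb E_{\pi_\Lambda}G\le\mathbb E_\pi G+\beta/2 .\tag{6}$$

*Step 3: generating $\pi_\Lambda$ from the lists.* Extend each client's list to an infinite independent stream from its marginal. A *group of level $l$* is a class of clients that agree on $\epsilon^{l+1},\dots,\epsilon^\Lambda$. Groups of level $0$ are singletons, and the only group of level $\Lambda$ is $[M]$.

For each group $S$ of level $l$, we construct an i.i.d. stream with law $\pi_l|_S$. It uses only the streams of clients in $S$ and fresh randomness.

Split $S=S_+\cup S_-$ according to $\epsilon^l$. If one part is empty, then $\pi_l|_S=\pi_{l-1}|_S$ and we keep the existing stream. Otherwise, under $\pi_l$ the two parts have laws $\pi_{l-1}|_{S_+}$ and $\pi_{l-1}|_{S_-}$, and are independent given the label.

Attach a label independently to every element of the two streams, using the conditional law of the label given that element. For each label $y$, pair its $j$-th occurrence in the first stream with its $j$-th occurrence in the second. List the pairs in the order of the first stream.

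Every label of positive probability occurs infinitely often, so the pairing is well defined. Given both label sequences, the elements are independent and have the correct conditional laws. The pairs therefore form an i.i.d. stream with law $\pi_l|_S$.

*Step 4: only the first $J$ draws are needed.* Call an element of a stream *unavailable* if it uses a client's draw beyond position $J$. Let $D_S$ be the expected number of unavailable elements among the first $J$ elements for $S$. It is zero for singletons.

Let $N_y$ and $N'_y$ count label $y$ among the first $J$ elements of the two merged streams. They are independent binomial variables with parameters $J$ and $p_y$, where $p_y$ is the probability of the label. Among the first $J$ pairs, the expected number whose second member lies beyond position $J$ is

$$\sum_y\mathbb E(N_y-N'_y)_+\le\sum_y\sqrt{Jp_y}\le\sqrt{JQ}.$$

The pairing is injective, so $D_S\le D_{S_+}+D_{S_-}+\sqrt{JQ}$. There are $M-1$ merges, which gives $D_{[M]}\le M\sqrt{JQ}$.

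A uniformly chosen element among the first $J$ of the final stream has law $\pi_\Lambda$. It is unavailable with probability at most $M\sqrt{Q/J}$. Using $0\le G\le4M^2$ and (6),

$$\mathbb E\min_{\text{lists}}G\le\mathbb E_\pi G+\beta/2+4M^3\sqrt{Q/J}.$$

The last term is at most $\beta/2$ when $J\ge64M^6Q/\beta^2$. $\square$

**Proof of Corollary 4.1.** Take $\beta=\theta M/4$ and $\eta=\theta/12$, so that $\beta+6\eta\le\theta M/2$. Theorems 4.1 and 4.2 give

$$\mathcal E(\theta)\le2n\ln(36\Lambda/\theta)+C\ln(Mn/\theta).$$

Since $M\le n$, this implies the claim. $\square$

### A.5 Analysis near the threshold

**Lemma A.4.** *Let $y,y'$ be i.i.d. unit vectors in $\mathbb R^D$. Let $0<\rho\le1/5$ and $k=\lceil8e\rho^2D\rceil$. Then $\Pr[\langle y,y'\rangle>\rho]\ge\frac12\rho^{2k+1}$.*

*Proof.* Put $\xi=\langle y,y'\rangle$. Every moment $\mathbb E\xi^j=\|\mathbb Ey^{\otimes j}\|^2$ is nonnegative.

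The matrix $\mathbb E[y^{\otimes k}(y^{\otimes k})^\top]$ has trace $1$, rank at most $\binom{D+k-1}k$, and squared Frobenius norm $\mathbb E\xi^{2k}$. Since $k\le D$,

$$\mathbb E\xi^{2k}\ge\binom{D+k-1}{k}^{-1}\ge\Big(\frac k{2eD}\Big)^k\ge(2\rho)^{2k}.$$

Keeping one term of the binomial expansion gives

$$\mathbb E(\xi+\rho)^{2k+1}\ge(2k+1)\rho\,(2\rho)^{2k}\ge\tfrac32(2\rho)^{2k+1}.$$

An odd power is increasing, so the left side is also at most $(2\rho)^{2k+1}+2^{2k+1}\Pr[\xi>\rho]$. $\square$

**Proof of Theorem 4.3.** Let $t=\max_{\operatorname{supp}\pi}G$. Generate the list of client $m$ by drawing $J$ complete selections from $\pi$ and keeping their $m$-th options. Associate with a selection $X$ the vector

$$V(X)=(v_1,\dots,v_M)/\sqrt M,$$

which lies in the unit ball of $\mathbb R^{nM}$. Choose one complete selection $X^m$ from each list so as to minimize

$$\mathcal D=\frac1{M(M-1)}\sum_{j\ne j'}\|V(X^j)-V(X^{j'})\|^2,$$

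breaking ties uniformly. Then $(X^1,\dots,X^M)$ is exchangeable. We use the selection $(X^m_m)_{m\le M}$.

*Step 1: its value.* By exchangeability, this selection has the same law as $(X_m^{\kappa(m)})_m$, where $\kappa$ is an independent uniform permutation. Condition on $X^1,\dots,X^M$. The mean over $\kappa$ of the logit sum is the average of their $M$ logit sums, and the same holds for the local losses.

Let $u_{mj}$ be the array $v_m(X^j)$ after centering its rows and then its columns. The logit sum deviates from its mean by $\sum_mu_{m\kappa(m)}$. Expanding the square, as in Hoeffding [1951], gives

$$\mathbb E_\kappa\Big\|\sum_mu_{m\kappa(m)}\Big\|^2=\Big(\frac1M+\frac1{M(M-1)}\Big)\sum_{m,j}\|u_{mj}\|^2 .$$

Centering the columns does not increase the sum of squares. With $\bar v_m=\frac1M\sum_jv_m(X^j)$, the right side is therefore at most

$$\frac1{M-1}\sum_{m,j}\|v_m(X^j)-\bar v_m\|^2=\frac{M\mathcal D}2 .$$

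By (Sm) and convexity,

$$\mathbb E\min_{\text{lists}}G\le t+\frac M4\,\mathbb E\mathcal D .\tag{7}$$

Two i.i.d. vectors in the unit ball have mean squared distance at most $2$. Taking $J=1$ in (7) proves $J(M/2)=1$.

*Step 2: closest pairs.* Now let $J=\lceil8\rho^{-(2k+2)}\rceil$. Append the coordinate $\sqrt{1-\|V\|^2}$ to each vector $V$. This places it on the unit sphere of $\mathbb R^{nM+1}$ and does not decrease distances.

Compare two lists position by position. By Lemma A.4, some pair has squared distance at most $2-2\rho$, except with probability $e^{-4/\rho}\le\rho/4$. Squared distances never exceed $4$. Hence the closest pair between two lists has mean squared distance at most $2-\rho$.

*Step 3: bounding $\mathcal D$.* Match the lists in pairs, giving the last list a fictitious independent partner if $M$ is odd. Choose the closest pair of vectors in each match, breaking ties uniformly.

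Vectors chosen in different matches are i.i.d., so their mean squared distance is at most $2$. At least $M-1$ ordered pairs of real lists are matched. Comparing the minimizer with this choice gives $\mathbb E\mathcal D\le2-\rho/M$. Substitution in (7) finishes the proof. $\square$

**Proof of Corollary 4.2.** Use Theorem 4.1 with $\eta=\delta/6$. The choice $\beta=M/2$ gives the first bound.

For the second bound, suppose first that $\delta\le1/(20M)$. Take $\rho=4\delta M$ and $\beta=M/2-\delta M$. Then $\beta+6\eta\le(1-\delta)M/2$, and Theorem 4.3 gives

$$\ln J(\beta)\le C(M^3\delta^2n+1)\ln(1/\delta).$$

If $\delta>1/(20M)$, then $M^3\delta^2>M/400$. The claim follows from $\mathcal E(1-\delta)\le\mathcal E(1/2)$ and Corollary 4.1. $\square$
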